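\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\z}{\mathbb Z}
\newcommand{\kk}{\mathsf k}
\newcommand{\bb}{\mathscr B}
\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\ltids}{\mathsf{LTI}}
\newcommand{\ihcsp}{\mathbb{IH}^{\mathsf{Csp}}}
\newcommand{\ihcor}{\mathbb{IH}^{\mathsf{Cor}}}
\DeclareMathOperator{\mat}{\mathsf{Mat}}
\DeclareMathOperator{\cospan}{\mathsf{Cospan}}
\DeclareMathOperator{\corel}{\mathsf{Corel}}
\DeclareMathOperator{\row}{row}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

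\title{A direct approach to linear dynamical systems as corelations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fong, Soboci\'nski and Rapisarda showed that, over a field $\kk$, the complete
linear time-invariant systems with time axis $\z$ form a prop isomorphic to
that of corelations of matrices over $\kk[s,s^{-1}]$. Their argument combines
two theorems of Willems with the Smith normal form and the general theory of
corelations for a factorisation system.

We give a short, self-contained proof, valid over every field. It rests on two
elementary facts: a module of polynomial rows has a basis, and a linear
functional on a subspace extends to the whole space. That the two sides are
props comes out of the same argument. Two block row operations then show that
a single equation, the white bone law, turns the prop of cospans of matrices
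into the prop of systems.
\end{abstract}

\section{Introduction}

The purpose of this paper is to give a simpler proof of the main theorem of
Fong, Soboci\'nski and Rapisarda \cite[Th.~4.9]{FSR}: for any field $\kk$,
passing from equations to their solutions is an isomorphism of props
\[
  \corel\mat\kk[s,s^{-1}]\;\cong\;\ltids .
\]
On the left are jointly-epic cospans of Laurent polynomial matrices. On the
right are Willems' complete linear time-invariant (LTI) behaviours on
biinfinite streams \cite{Wi}, composed as relations.

The method can be seen in a small example. Write $s$ for the one-step delay,
and connect the two systems
\begin{equation}\label{eq.example}
  u=(s+1)v \qquad\text{and}\qquad (s^2-1)v=w
\end{equation}
along the stream $v$, which is then hidden. The visible streams satisfy
$w=(s-1)u$. To know that this is the only constraint, we must recover some $v$
from $u$ and $w$. Division by $s+1$ is not available, since $s+1$ annihilates
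the stream $t\mapsto(-1)^t$. Instead, we read \eqref{eq.example} as a list of
prescribed values for certain finite combinations of samples, namely
$v(t-1)+v(t)$ and $v(t-2)-v(t)$. The condition $w=(s-1)u$ says exactly that
these values respect the linear dependencies between the combinations. They
therefore define a linear functional on a subspace, and \emph{any extension of
this functional is a suitable stream $v$}. Here one further value, say
$v(0)=0$, determines the extension.

The same reasoning works for arbitrary matrices, with no need to diagonalise
them. A dependency between the equations is a cocone with apex $1$, so the
universal property of the pushout supplies precisely the consistency we need.
This shows that composition is preserved. Injectivity and surjectivity each
come from separating a vector from a subspace by a functional. Finally, a
bijection that preserves the operations also transports their laws, so we never
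have to construct either prop separately.

Summing up, the paper provides:
\begin{itemize}
\item a proof of the isomorphism, including the existence of both props, that
  quotes no result of systems theory or of the theory of corelations
  (Theorem~\ref{thm.main});
\item a proof, by one matrix identity, that $\ltids$ is the quotient of the
  prop of cospans by the white bone law (Proposition~\ref{prop.bone}).
  Together with Zanasi's presentation of cospans \cite{Za}, this recovers the
  complete diagrammatic calculus of \cite{FSR}.
\end{itemize}

The ideas we use have a long history. Viewing streams as functionals on
polynomials is the basis of Oberst's duality theory for discrete systems
\cite{Ob}; see Gluesing-Luerssen, Rosenthal and Weiner \cite{GRW} and
Rosenthal \cite{Ro} for accounts. The three propositions of
\S\ref{sec.systems} are forms of classical results on behaviours
\cite{Wi,Ob,KRW}, and our proofs of them specialise that duality. What we
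contribute is the direct route from there to the categorical theorem. For the
wider theory of corelations we refer to Fong \cite{Fo} and to Fong and Zanasi
\cite{FZ}. More recently, Comfort and de Felice \cite{CF} have recovered
Willems' behaviours over finite fields from a compactness theorem for closed
relations.

\paragraph{Structure of the paper.}
Notation is fixed in \S\ref{sec.prelim}. In \S\ref{sec.systems} we relate
matrices to behaviours. In \S\ref{sec.main} we deduce the isomorphism and the
presentation, and compare the proof with earlier methods.

\section{Preliminaries}\label{sec.prelim}

Throughout, $\kk$ is an arbitrary field and $R=\kk[s,s^{-1}]$. By a
\define{prop} we mean a strict symmetric monoidal category with objects
$0,1,2,\dots$ and $m\oplus n=m+n$. Morphisms of props fix the objects and
strictly preserve the structure. We write $f\mathrel{;}g$ for $f$ followed by
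$g$.

An arrow $q\to d$ of the prop $\mat R$ is a $d\times q$ matrix over $R$,
possibly empty, and $\oplus$ is block diagonal sum. Elements of $R^q$ are
always \define{rows}, that is, arrows $q\to1$. The \define{row module} of
$M\colon q\to d$ is $\row M=\{yM\mid y\in R^d\}$. A matrix $E$ is \define{epi}
when $XE=0$ implies $X=0$, or equivalently when its rows are $R$-linearly
independent. A matrix $S$ is a \define{split mono} when $TS=1$ for some $T$.

We need one textbook fact about $R$.

\begin{lemma}\label{lem.basis}
Every submodule $L\subseteq R^q$ is $\row E$ for some epi $E$.
\end{lemma}
\begin{proof}
An ideal of $R$ is generated by its intersection with $\kk[s]$, so is
principal. We find a basis of $L$ by induction on $q$, the case $q=0$ being
trivial. The rows in $L$ with last entry $0$ have a finite basis by induction.
The last entries of all rows in $L$ form an ideal $(p)$. If $p=0$ we are done;
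otherwise adjoin a row of $L$ with last entry $p$. The enlarged family spans
$L$, and is independent because $R$ is a domain.
\end{proof}

\section{Linear time-invariant behaviours}\label{sec.systems}

A \define{stream} is an element $w$ of some $(\kk^q)^\z$, viewed as a column
of $q$ scalar sequences $w_j$. The ring $R$ acts on streams by
$(s^iw)(t)=w(t-i)$. Hence a matrix $M\colon q\to d$ gives a linear map
\[
  \theta M\colon(\kk^q)^\z\longrightarrow(\kk^d)^\z,\qquad w\longmapsto Mw .
\]
We identify $(\kk^m)^\z\oplus(\kk^n)^\z$ with $(\kk^{m+n})^\z$. The linear
relations between these spaces then form a prop under relational composition
and direct sum.

\begin{definition}
An \define{LTI behaviour} is a $\kk$-subspace $\bb\subseteq(\kk^q)^\z$ that is
\begin{itemize}
\item \define{time-invariant}: $s^i\bb\subseteq\bb$ for all $i\in\z$; and
\item \define{complete}: if $w|_I\in\bb|_I$ for every finite interval
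  $I\subseteq\z$, then $w\in\bb$.
\end{itemize}
The arrows $m\to n$ of $\ltids$ are the LTI behaviours in $(\kk^{m+n})^\z$,
regarded as linear relations.
\end{definition}

We do not yet claim that these arrows are closed under composition.

\subsection{Streams as functionals}

For a row $x\in R^q$ and a stream $w\in(\kk^q)^\z$, put $\pair xw=(xw)(0)$.
This pairing is $\kk$-bilinear. Writing $e_1,\dots,e_q$ for the unit rows, we
have
\begin{equation}\label{eq.pairing}
  \pair{s^{-t}e_j}{w}=w_j(t)
  \qquad\text{and}\qquad
  \pair{yM}{w}=\pair{y}{Mw}.
\end{equation}
By the first identity, a stream is determined by its pairings with rows, and
every finite linear combination of samples has the form $\pair x-$.

The next lemma is our only means of constructing streams. In substance it is
Toeplitz's solvability criterion for infinite systems of equations with
finitely many unknowns in each \cite{To}.

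\begin{lemma}\label{lem.extend}
Let $f$ be a $\kk$-linear functional on a $\kk$-subspace $H\subseteq R^q$.
There is a stream $w$ with $\pair xw=f(x)$ for all $x\in H$.
\end{lemma}
\begin{proof}
List the $\kk$-basis $\{s^{-t}e_j\}$ of $R^q$ in a sequence. Take its members
in turn, and whenever one lies outside the current domain of $f$, extend $f$
linearly by giving it the value $0$. The union of these extensions is a
functional $\bar f$ on $R^q$. Set $w_j(t)=\bar f(s^{-t}e_j)$. By
\eqref{eq.pairing}, $\pair-w$ agrees with $\bar f$ on a basis, hence
everywhere.
\end{proof}

\subsection{Kernel representations}

The two statements of this subsection are due to Willems
\cite[Th.~5 and p.~565]{Wi}.

\begin{proposition}\label{prop.kernel}
For every matrix $M$, the kernel of $\theta M$ is an LTI behaviour.
Conversely, every LTI behaviour is $\ker\theta E$ for some epi $E$.
\end{proposition}
\begin{proof}
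The kernel is linear and time-invariant because $\theta M$ is $R$-linear. It is
complete because each value $(Mw)(t)$ depends only on the restriction of $w$ to
a finite interval.

Given an LTI behaviour $\bb\subseteq(\kk^q)^\z$, use Lemma~\ref{lem.basis} to
choose an epi $E$ with
\[
  \row E=\{x\in R^q\mid xb=0\text{ for all }b\in\bb\}.
\]
Then $\bb\subseteq\ker\theta E$. Suppose $w\notin\bb$. By completeness,
$w|_I\notin\bb|_I$ for some finite interval $I$. Some linear form on the
finite-dimensional space $(\kk^q)^I$ therefore vanishes on $\bb|_I$ but not at
$w|_I$. Write it as $\pair x-$ with $x\in R^q$. For $b\in\bb$ and $t\in\z$,
time-invariance gives $(xb)(t)=\pair{x}{s^{-t}b}=0$. So $x\in\row E$, and since
$xw\neq0$ we get $Ew\neq0$.
\end{proof}

\begin{proposition}\label{prop.inclusion}
If $\ker\theta M\subseteq\ker\theta N$, then $N=UM$ for some matrix $U$.
\end{proposition}
\begin{proof}
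Otherwise some row $x$ of $N$ lies outside $\row M$. Apply
Lemma~\ref{lem.extend} to the functional on $\row M\oplus\kk x$ that is $0$ on
$\row M$ and $1$ at $x$. The resulting stream $w$ satisfies
$\pair y{Mw}=\pair{yM}w=0$ for all $y$, so $Mw=0$. But $(xw)(0)=1$, so
$Nw\neq0$, a contradiction.
\end{proof}

\subsection{Interconnection}

We write $(A,B)\colon m\to n$ for a \define{cospan}
$m\xrightarrow{A}d\xleftarrow{B}n$ in $\mat R$, and call $[A\ \ {-B}]$ its
\define{matrix}. The cospans \define{isomorphic} to it are the $(UA,UB)$ with
$U$ invertible. Its \define{behaviour} is
\[
  \Theta(A,B)=\{(u,v)\mid Au=Bv\}=\ker\theta[A\ \ {-B}].
\]

Any $B\colon n\to d$ and $C\colon n\to e$ have a pushout. Indeed,
Lemma~\ref{lem.basis} gives a matrix $[P\ \ Q]$ whose rows are a basis of
$\{(x,y)\in R^d\oplus R^e\mid xB=yC\}$. Then $PB=QC$, and whenever $XB=YC$,
expanding the rows of $[X\ \ Y]$ in this basis gives a unique $Z$ with $X=ZP$
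and $Y=ZQ$.

The following is a form of the elimination theorem for hidden variables
\cite{Ob,KRW}; compare \cite[Th.~3.7]{GRW} and \cite[Prop.~3.6]{FSR}.

\begin{proposition}\label{prop.compose}
Let $(A,B)\colon m\to n$ and $(C,D)\colon n\to l$ be cospans, and let $PB=QC$
be any pushout square in $\mat R$. Then
\[
  \Theta(PA,QD)=\Theta(A,B)\mathrel{;}\Theta(C,D).
\]
\end{proposition}
\begin{proof}
If $Au=Bv$ and $Cv=Dw$, then $PAu=PBv=QCv=QDw$.

Conversely, suppose $PAu=QDw$. We claim that
\[
  f(xB-yC)=\pair x{Au}-\pair y{Dw}
\]
defines a $\kk$-linear functional on $\row B+\row C\subseteq R^n$. By
linearity in $(x,y)$, it is enough to check that the right side vanishes when
$xB=yC$. In that case the universal property of the pushout gives a row $z$
with $x=zP$ and $y=zQ$, and the right side is $\pair z{PAu-QDw}=0$.

Lemma~\ref{lem.extend} now provides a stream $v$ such that, for all $x$ and
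$y$,
\[
  \pair x{Bv}-\pair y{Cv}=\pair x{Au}-\pair y{Dw}.
\]
Taking $y=0$ gives $Bv=Au$, and taking $x=0$ gives $Cv=Dw$.
\end{proof}

\begin{remark}
Properties of pushouts alone would not suffice here; something must be used
about streams. With finitely supported streams the proposition is false. In
\eqref{eq.example}, take $u$ to be a unit impulse and $w=(s-1)u$. No finitely
supported $v$ exists, as $s+1$ is not a unit of $R$.
\end{remark}

\section{Characterisation of $\ltids$}\label{sec.main}

\subsection{Corelations}

A cospan $(A,B)$ is \define{jointly epic} if $[A\ \ B]$ is epi, or equivalently
if its matrix $[A\ \ {-B}]$ is epi. A \define{reduction} of $(A,B)$ is a
jointly-epic cospan $(A',B')$ such that $(A,B)=(SA',SB')$ for some split mono
$S$.

Reductions exist. Given $M=[A\ \ B]$, take an epi $E=[A'\ \ B']$ with
$\row E=\row M$. Then $M=SE$ and $E=TM$ for some $S$ and $T$, and $TSE=E$
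forces $TS=1$.

We can now recall the data of the prop of corelations from \cite[\S4.4]{FSR}.

\begin{definition}\label{def.corel}
The arrows $m\to n$ of $\corel\mat R$, called \define{corelations}, are the
isomorphism classes of jointly-epic cospans $m\to n$. The operations are as
follows.
\begin{itemize}
\item The composite of $(A,B)$ and $(C,D)$ is a reduction of $(PA,QD)$, where
  $PB=QC$ is a pushout square.
\item The monoidal product of $(A,B)$ and $(A',B')$ is
  $(A\oplus A',B\oplus B')$. It is jointly epic, as its two blocks of rows are
  each independent and occupy disjoint columns.
\item The identities and symmetries are the cospans $(\pi,1)$, where $\pi$ is
  the corresponding permutation matrix.
\end{itemize}
\end{definition}

We assume neither that composition is independent of the choices made, nor
that it obeys any law. Both are part of the conclusion.

\begin{theorem}[Fong, Soboci\'nski and Rapisarda {\cite[Th.~4.9]{FSR}}]
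\label{thm.main}
Let $\kk$ be any field and $R=\kk[s,s^{-1}]$. Then $\corel\mat R$ and $\ltids$
are props, and
\[
  \Phi\colon\corel\mat R\longrightarrow\ltids,\qquad
  (A,B)\longmapsto\ker\theta[A\ \ {-B}],
\]
is an isomorphism of props.
\end{theorem}
\begin{proof}
If $S$ has a left inverse, then $SAu=SBv$ iff $Au=Bv$. So neither isomorphism
nor reduction changes the behaviour of a cospan.

\emph{Bijectivity.} By this observation and Proposition~\ref{prop.kernel},
$\Phi$ is a well-defined surjection from the corelations $m\to n$ to the LTI
behaviours $m\to n$. Suppose two jointly-epic cospans, with matrices $M$ and
$N$, have the same behaviour. Proposition~\ref{prop.inclusion} gives $N=UM$ and
$M=VN$. As in \cite{FSR}, we cancel the epis in $VUM=M$ and $UVN=N$ to get
$VU=1$ and $UV=1$. The cospans are thus isomorphic.

\emph{Operations.} By Proposition~\ref{prop.compose} and the opening
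observation, $\Phi$ takes a composite, whatever choices were made in forming
it, to the relational composite. It takes monoidal products to direct sums,
because a block diagonal equation splits into its two blocks. It takes
$(\pi,1)$ to the graph of the permutation $\pi$.

\emph{Laws.} Since $\Phi$ is surjective, the LTI behaviours include the
identities and symmetries and are closed under composition and direct sum.
They therefore form a subprop of the linear relations. Since $\Phi$ is
injective, the operations of Definition~\ref{def.corel} are independent of all
choices, and each prop axiom holds for corelations because it holds for their
images. So $\corel\mat R$ is a prop and $\Phi$ is an isomorphism.
\end{proof}

\subsection{Presentation of $\ltids$}

The proof of the main theorem is now finished. We next show that its
equational consequence \cite[Th.~4.10]{FSR} needs no normal form either.

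Let $\cospan\mat R$ be the usual prop of isomorphism classes of cospans,
composed by pushout. Propositions~\ref{prop.kernel} and~\ref{prop.compose},
with the remarks above on sums and permutations, make
$\Theta\colon\cospan\mat R\to\ltids$ a full morphism of props. Let $\beta$ be
the cospan $0\to1\leftarrow0$. Taking the monoidal product with $\beta$ adds a
zero row to the matrix of a cospan. The \define{white bone law} of \cite{FSR}
is the equation $\beta=\mathrm{id}_0$.

\begin{proposition}\label{prop.bone}
Cospans $c,c'\colon m\to n$, with apexes $d$ and $d'$, have the same behaviour
iff
\[
  c\oplus\beta^{\oplus d'}=\beta^{\oplus d}\oplus c'
  \quad\text{in }\cospan\mat R .
\]
Consequently, $\ltids$ is the quotient of $\cospan\mat R$ by the white bone
law.
\end{proposition}
\begin{proof}
Zero rows do not affect a kernel, which gives one direction and shows that the
law holds in $\ltids$. Conversely, suppose the matrices $M$ and $N$ of $c$ and
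$c'$ have the same kernel. Proposition~\ref{prop.inclusion} gives $N=UM$ and
$M=VN$, so
\[
  \begin{bmatrix}1&-V\\0&1\end{bmatrix}
  \begin{bmatrix}1&0\\U&1\end{bmatrix}
  \begin{bmatrix}M\\0\end{bmatrix}
  =\begin{bmatrix}0\\N\end{bmatrix}.
\]
The two square factors are invertible, so this is the required isomorphism of
cospans. Hence the law identifies any two cospans that $\Theta$ identifies, and
the induced full morphism from the quotient to $\ltids$ is faithful.
\end{proof}

The padding device is borrowed from the classical proof of Fitting's theorem on
presentations of a module \cite{Fi}.

To pass to string diagrams we quote one result, as \cite{FSR} does. The theory
$\ihcsp$ of \cite[\S4.3]{FSR} is generated by the adder, zero, copier,
discarder, delay and amplifiers, together with their mirror images. The
matrices of the former are, respectively, $[1\ \ 1]$, the $1\times0$ matrix,
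the transposes of these two, $[s]$, and $[a]$ for $a\in\kk$. Zanasi's theorem
\cite[Th.~3.41]{Za} says that sending a generator with matrix $G$ to $(G,1)$,
and its mirror image to $(1,G)$, is an isomorphism
$\ihcsp\cong\cospan\mat R$. Under it, the zero followed by its mirror image
becomes $\beta$. Proposition~\ref{prop.bone} therefore gives the following.

\begin{corollary}
The theory $\ihcor$, obtained by adding the white bone law to $\ihcsp$,
presents $\ltids$.
\end{corollary}

\subsection{Comparison to earlier methods}

The only earlier proof of Theorem~\ref{thm.main} known to us is that of
\cite{FSR}; see also \cite{Fo}. The table lists its ingredients, numbered as in
the arXiv version, and what takes their place here.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.52\textwidth}|p{0.38\textwidth}}
\textbf{In \cite{FSR}} & \textbf{Here}\\ \hline
Willems' two theorems, both quoted (Th.~3.5, Prop.~4.8)
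 & One separating functional each\\
The hard inclusion for composition, referred to \cite{BSZ} (Prop.~3.6)
 & One extension of a functional\\
The Smith normal form (Prop.~4.5)
 & A basis of the row module\\
The factorisation system axioms, stability under pushout, and the general
construction of corelation categories (Cor.~4.6, \S4.4)
 & Not needed: the laws are transported along $\Phi$\\
Preservation of epis and colimits by $\theta$, the induced functor on
corelations, and the identification of corelations of vector spaces with linear
relations (proof of Th.~4.9, App.~C.3)
 & Not needed: $\Phi$ lands directly in relations
\end{tabular}
\end{center}

One could also cover the first two rows by citing Oberst's duality theory
\cite{Ob}, in which the signal space is an injective cogenerator. That would
put the substance of the theorem inside the citation and leave the other three
rows untouched. Lemma~\ref{lem.extend} is the piece of linear algebra that
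underlies the injective cogenerator property for streams. By applying it
directly to rows, we avoid injective modules and exact functors, and we put no
topology on the space of streams.

\section{Conclusion}

The correspondence between corelations and complete LTI behaviours comes down
to Lemmas~\ref{lem.basis} and~\ref{lem.extend}. The first produces the
matrices: kernel representations, pushouts and reductions. The second produces
the streams: those that tell two sets of equations apart, and those that
witness an interconnection. The categorical laws are inherited from relations.

\end{document}
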